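# Model-free forecasting of weakly dependent time series: optimal memory and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded real stationary time series is observed, and its next value has to be forecast. Oracle inequalities under weak dependence compare a forecaster with the best element of a finite-dimensional model. They do not say what is lost by using a model and finitely many lags. We show that the models can be removed. Under Rio's weak dependence condition alone, a single Gibbs forecaster competes with all Lipschitz functions of the infinite past. We find the exact order of the minimax excess risk and of the cost of keeping only $p$ lags. This is done for the absolute and quadratic losses, under short memory and under every sublinear power growth of the dependence coefficients. Applications are given to neural networks of arbitrary size and to signals observed with noise.

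## 1. Introduction

A forecaster has to decide how many past values to use and how to combine them. Akaike [2] treated the first question for linear autoregressions. Modha and Masry [14], Meir [13] and Baraud, Comte and Viennet [6] treated both by model selection, for mixing series. Alquier and Wintenberger [4] replaced mixing by the weak dependence condition of Rio [18], which covers many non-mixing series, and used Lipschitz predictors; see also [3]. Their inequalities have the form
$$R(\hat\theta)\le \min_{\Theta}\Big\{\inf_{\theta\in\Theta}R(\theta)+\sqrt{\dim(\Theta)/n}\times\text{logarithms}\Big\},$$
where $\Theta$ runs over a list of models. Such an inequality does not say how far $\inf_\Theta R$ is from the risk of a predictor with more lags or another shape. A rate follows only after further assumptions on the best predictor.

There are also universal forecasters, which need no model and are consistent for bounded stationary ergodic series [15, 16]. They come with no rate, and for the logarithmic loss Shields [20] showed that none exists. Yakowitz, Györfi, Kieffer and Morvai [22] asked for universal procedures that converge as fast as possible when the series happens to belong to a mixing class. The closest quantitative results we know are those of Sharan, Kakade, Liang and Valiant [19] and of Han, Jiang and Wu [11]. They control the effect of distant lags through mutual information. Rio's condition puts no bound on the mutual information between past and future, which is already infinite for Andrews' autoregression [5].

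We prove here that Rio's condition by itself bounds the useful memory of a series, and we compute the resulting rates. Two classes of predictors are considered. The class $\Lambda_1(L)$ consists of all predictors satisfying the Lipschitz condition of [4], with no restriction on form, dimension or memory. The larger class $\Lambda_\infty(L)$ consists of all predictors that are Lipschitz for the supremum norm. Under the short-memory assumption of [4], the exact orders are as follows.

| Case | Class | Loss | Cost of keeping $p$ lags | Minimax excess risk |
|---|---|---|---|---|
| (A) | $\Lambda_1(L)$ | absolute or quadratic | $1/p$ | $\ln\ln n/\ln n$ |
| (B) | $\Lambda_\infty(L)$ | absolute | $(\ln p/p)^{1/2}$ | $(\ln\ln n/\ln n)^{1/2}$ |
| (C) | $\Lambda_\infty(L)$ | quadratic | $(\ln p/p)^{2/3}$ | $((\ln\ln n)^2/\ln n)^{2/3}$ |

For each loss, one forecaster attains these rates without knowing the class, the constant $L$ or the dependence coefficients. The error is measured on the actual next value $X_{n+1}$.

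The main difficulty in the upper bounds is that the fine digits of a non-mixing series can carry arbitrarily much information about its past. We bound this information at each resolution and combine the resolutions by chaining. For the lower bounds we build series in which a long stretch of the past matters at every step, although small changes to the future erase its influence.

Section 2 introduces the predictors, the forecaster and the assumptions. Section 3 states and discusses the main results, Section 4 gives applications, and Section 5 contains the proofs.

## 2. Preliminaries

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is stationary with values in $[0,1]$, and $X_1^k=(X_1,\dots,X_k)$. The letter $c$ denotes positive constants that may change from line to line.

### 2.1. The predictors

A predictor is a Borel function $f:[0,1]^{\mathbb N}\to[0,1]$, applied to $(X_{t-1},X_{t-2},\dots)$. It belongs to $\Lambda_1(L)$ if there are $a_j\ge0$ such that
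$$|f(x)-f(y)|\le\sum_{j\ge1}a_j|x_j-y_j|,\qquad\sum_{j\ge1}a_j\le L .$$
This is condition (2.1)–(2.2) of [4], with infinite memory allowed. The weights depend on $f$, and no decay rate is imposed. The predictor belongs to $\Lambda_\infty(L)\supset\Lambda_1(L)$ if
$$|f(x)-f(y)|\le L\sup_{j\ge1}|x_j-y_j| .$$

### 2.2. The risk

The loss is $\ell(u,x)=|u-x|^s$ with $s\in\{1,2\}$. We put
$$R(f)=\mathbb E\,\ell\big(f(X_{-1},X_{-2},\dots),X_0\big),$$
and $R(u)=\mathbb E\,\ell(u,X_0)$ for a random variable $u$. Let $R_p^*$ be the infimum of $R$ over all measurable functions of the last $p$ values.

### 2.3. The forecaster

Let $(U_t)$ be independent uniform variables on $[0,1)$, independent of $X$. For $k\ge0$, let $G_k=2^{-k}\mathbb Z\cap[0,1]$ and
$$S_t^k=\big(\lfloor2^kU_t\rfloor,\lfloor2^k(X_t+U_t)\rfloor\big),\qquad \bar X_t^{k}=2^{-k}\big(\lfloor2^k(X_t+U_t)\rfloor-\lfloor2^kU_t\rfloor\big).$$
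We use three elementary properties of these symbols.

- $S^k_t$ takes at most $2^{2k+1}$ values. It determines $\bar X^k_t$ and all $S_t^j$ with $j\le k$.
- Given $X$, the variable $\bar X_t^k$ is one of the two neighbours of $X_t$ in $G_k$, and its mean is $X_t$.
- Moving $X_t$ by $h$ changes $S_t^k$ with probability at most $2^k|h|$.

For $n\ge16$, set $K=\lceil\log_2\log_2n\rceil$ and
$$q_n=1+\Big\lfloor\frac{\log_2n}{8K+4}\Big\rfloor,\qquad p_k=\max\Big(q_n-1,\Big\lfloor\frac{\log_2n}{16(k+1)^3}\Big\rfloor\Big).$$
The *context* at time $t$ is
$$w_t=\big(S^k_{t-i}:\ 0\le k\le K,\ 1\le i\le p_k\big).$$
Coarse digits are thus remembered longer than fine ones. The last $q_n-1$ symbols of level $K$ take at most $n^{1/4}$ values. So do the remaining symbols together, because $\sum_k(2k+1)/(k+1)^3<4$. Hence there are at most $\sqrt n$ contexts.

Put $G=G_K$, $\lambda=n^{-1/4}$ and $N=n+1-p_0$. The forecast is an average of Gibbs estimators computed on the suffixes of the sample:
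$$\hat X_{n+1}=\frac1N\sum_{i=0}^{N-1}\frac{\sum_{u\in G}u\,e^{-\lambda L_i(u)}}{\sum_{u\in G}e^{-\lambda L_i(u)}},\qquad L_i(u)=\sum_{t=n+1-i}^{n}\mathbb 1_{\{w_t=w_{n+1}\}}\,\ell(u,X_t).\tag{2.1}$$

### 2.4. Assumptions on the observations

Let $W$ be the Wasserstein distance on $[0,1]^k$ for the metric $\sum_t|x_t-y_t|$, and let $\mathfrak S_0=\sigma(X_t,t\le0)$. Define
$$d_k=W\big(\mathrm{law}(X_1^k\mid\mathfrak S_0),\mathrm{law}(X_1^k)\big),\qquad\theta_k=\|d_k\|_\infty,\qquad\varepsilon_k=\frac{\mathbb E\,d_k}{k}.$$
Then $\varepsilon_k\le\min(1,\theta_k/k)$, and $k\varepsilon_k$ is nondecreasing. For $C>0$ and $0<\gamma\le1$, let $\mathcal P(C,\gamma)$ be the set of stationary laws such that
$$\theta_k\le Ck^{1-\gamma}\quad\text{for all }k\ge1.$$
By Kantorovich–Rubinstein duality, $\mathcal P(C,1)$ corresponds to the assumption $\theta_{\infty,\infty}(1)\le C$ of [4]. Values $\gamma<1$ allow long memory.

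For example, take a $[0,1]$-valued chain with infinite memory [10], $X_t=F(X_{t-1},X_{t-2},\dots;\xi_t)$, whose Lipschitz coefficients satisfy $\alpha=\sum_j\alpha_j<1$. Restart it from an independent past with the same innovations, and sum the Lipschitz inequality over $t\le k$. This gives $\theta_k\le(1-\alpha)^{-1}\sum_j\min(j,k)\,\alpha_j$.

## 3. Main results

### 3.1. Oracle inequality without models

Let $\psi(\varepsilon)=\varepsilon\ln(e/\varepsilon)$, with $\psi(0)=0$. Cases (A), (B) and (C) are those of the table in Section 1, and $\Lambda(L)$ denotes the corresponding class.

**Theorem 3.1.** *There is a universal constant $c$ such that, for every stationary series in $[0,1]$, every $n\ge16$ and every $L>0$,*
$$\mathbb E\,\ell(\hat X_{n+1},X_{n+1})\le\inf_{f\in\Lambda(L)}R(f)+c(1+L)\Big(\Delta_n+\frac1{\ln n}\Big),$$
*where*
$$\Delta_n=\varepsilon_{q_n}\ \text{ in case (A)},\qquad\Delta_n=\psi(\varepsilon_{\lceil\log_2n\rceil})^{1/2}\ \text{ in case (B)},\qquad\Delta_n=\psi(\varepsilon_{q_n})^{2/3}\ \text{ in case (C)}.$$

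### 3.2. Minimax rates and optimal memory

In the next two theorems, $C>0$, $L>0$ and $\gamma\in(0,1]$ are arbitrary and fixed. The constants in $\asymp$ depend only on them.

**Theorem 3.2.** *As $n\to\infty$,*
$$\inf_{\check X}\sup_{\mathcal P(C,\gamma)}\Big\{\mathbb E\,\ell(\check X,X_{n+1})-\inf_{\Lambda(L)}R\Big\}\asymp
\begin{cases}
\big(\ln\ln n/\ln n\big)^{\gamma}&\text{in case (A)},\\[2pt]
\big(\ln\ln n/(\ln n)^{\gamma}\big)^{1/2}&\text{in case (B)},\\[2pt]
\big((\ln\ln n)^{1+\gamma}/(\ln n)^{\gamma}\big)^{2/3}&\text{in case (C)}.
\end{cases}$$
*The infimum is over all forecasters based on $X_1^n$, possibly randomized. The forecaster (2.1) attains these rates.*

**Theorem 3.3.** *As $p\to\infty$,*
$$\sup_{\mathcal P(C,\gamma)}\Big\{R_p^*-\inf_{\Lambda(L)}R\Big\}\asymp\varrho_p:=
\begin{cases}
p^{-\gamma}&\text{in case (A)},\\
(p^{-\gamma}\ln p)^{1/2}&\text{in case (B)},\\
(p^{-\gamma}\ln p)^{2/3}&\text{in case (C)}.
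\end{cases}$$

### 3.3. Comments on the main results

**3.3.1. Comparison with other results.** For series in $[0,1]$, every model allowed in [4] is, after clipping, a subset of $\Lambda_1(L)$. Case (A) therefore gives the exact price of competing with all such models at once. The inequalities of [3, 4] have smaller remainders, but against a much smaller class. They also bound the risk on an independent copy of the series, whereas Theorem 3.1 bounds the error on the observed trajectory.

Sharan et al. [19] prove that $p$ lags give an average Kullback error of at most $I/p$ when the mutual information between past and future is at most $I$. Theorem 3.3 is a counterpart for real-valued series in which $I$ may be infinite. The sharp rates of [1, 11] for infinite memory concern specific models: logistic, hidden Markov and renewal.

**3.3.2. The dependence coefficients.** The upper bounds use only $\mathbb E\,d_k$, while the lower bounds hold under the constraint on $\|d_k\|_\infty$. The rates are thus the same for every $\mathbb L^r$ version of the coefficients, $1\le r\le\infty$.

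**3.3.3. Origin of the tools.** Averaging over suffixes to forecast a stationary series is taken from [11], and Lemma 5.1 is a version of that argument for bounded convex losses. Lemma 5.2 combines the chain rule used in [19] with the classical continuity of entropy in transport distance; see [17]. Chaining was used for sequential prediction in [7], over covers of a class of experts. In Lemma 5.3 it runs instead over resolutions of the observed past. The lower bounds use a Gilbert–Varshamov count and a dependent version of Wyner's soft covering argument [21], with doubly exponential concentration as in [9].

**3.3.4. Scope.** The results concern bounded real-valued series and hold in expectation. We do not treat the Hilbert-valued or unbounded series also considered in [4].

## 4. Applications

### 4.1. Neural network predictors

Call *network* any finite composition of affine maps, coordinatewise 1-Lipschitz activations and pooling layers, applied to finitely many lags and clipped to $[0,1]$. Each output of a pooling layer is an order statistic of some of its inputs, for instance their maximum. Let $\|f\|$ be the product, over the affine layers, of the largest absolute row sums.

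**Corollary 4.1.** *Let $s=1$ and let the law of $X$ belong to $\mathcal P(C,1)$. For $n\ge16$ and every network $f$,*
$$\mathbb E|\hat X_{n+1}-X_{n+1}|\le R(f)+c(C)\,(1+\|f\|)\sqrt{\frac{\ln\ln n}{\ln n}}.$$
*If $f$ has no pooling layer, the square root can be removed.*

The width, the depth and the number of lags do not appear in the remainder.

### 4.2. Signals observed with noise

The same forecaster approaches the Bayes risk for noisy observations, with no regularity assumption on the best predictor. Let $(V_t)$ be an unobserved signal with law in $\mathcal P(C,1)$. Given $V$, let the $X_t$ be independent with densities $\mu(V_t,\cdot)$ on $[0,1]$. The function $\mu$ is unknown and satisfies, for some $M\ge1$,
$$\mu\ge1/M,\qquad|\mu(v,x)-\mu(v',x')|\le M(|v-v'|+|x-x'|).$$

**Corollary 4.2.** *For $s=2$ and $n\ge16$,*
$$\mathbb E(\hat X_{n+1}-X_{n+1})^2\le\mathbb E\big(X_0-\mathbb E[X_0\mid X_{-1},X_{-2},\dots]\big)^2+c(C,M)\frac{(\ln\ln n)^2}{\ln n}.$$

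The signal need not be Markov or mixing, and no stability of the filter is assumed.

## 5. Proofs

### 5.1. Useful lemmas

The lemmas are stated here and proved in Subsections 5.4 and 5.5. The first one controls the estimation error and needs only stationarity.

**Lemma 5.1.** *Let $(w_t,X_t)$ be stationary, with $w_t$ taking at most $M$ values, and let $G\subset[0,1]$ be finite. For any $\lambda>0$ and $N\ge1$, the forecast (2.1) satisfies*
$$\mathbb E\,\ell(\hat X_{n+1},X_{n+1})\le\min_{v}R(v(w_0))+\frac\lambda8+\frac{M\ln|G|}{\lambda N},$$
*where $v$ runs over the $G$-valued functions of the context.*

We write $H$ for Shannon entropy, with natural logarithms.

**Lemma 5.2.** *Let $(S_t)$ be stationary with at most $A$ values, and let $\mathfrak G\supset\sigma(S_t,t\le0)$. Suppose that the Wasserstein distance, for the Hamming metric, between $\mathrm{law}(S_1,\dots,S_q\mid\mathfrak G)$ and $\mathrm{law}(S_1,\dots,S_q)$ has mean at most $qx$, where $x\le A$. Then*
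$$H(S_0\mid S_{-1},\dots,S_{-q+1})-H(S_0\mid S_t,t<0)\le x\ln(eA/x).$$

For the next lemma, $K$ and the windows $p_0,\dots,p_K$ are arbitrary. Define
$$\mathcal W_k=\sigma(S^j_{-i}:\ j\le k,\ 1\le i\le p_j)\ \subset\ \mathcal F_k=\sigma(S^k_t,\ t<0).$$
Both sequences increase with $k$. Let $\rho_k(u)=\mathbb E[\ell(u,X_0)\mid\mathcal W_k]$, a convex function of $u$, and let $v_k$ be its smallest minimizer on $G_k$. Then $v_k$ has the least risk among $\mathcal W_k$-measurable variables with values in $G_k$.

Let $T_k$ be the total variation distance between the laws of $S_0^k$ given $\mathcal F_k$ and given $\mathcal W_k$, and put $e_k=(\mathbb E\,T_k^2)^{1/2}$. Pinsker's inequality gives
$$2e_k^2\le H(S_0^k\mid\mathcal W_k)-H(S_0^k\mid\mathcal F_k).$$
Couple the observations optimally and use the same $U_t$ for both copies. Then Lemma 5.2 applies with $\mathfrak G=\sigma(X_t,U_t,t\le0)$, $A=2^{2k+1}$ and $x=2^k\varepsilon_q$. Hence
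$$e_k^2\le2^{k-1}\varepsilon_q\ln\big(e\,2^{k+1}/\varepsilon_q\big)\qquad\text{whenever }1\le q\le p_k+1.\tag{5.1}$$
This bound grows with $k$. The following lemma compensates by giving level $k$ the weight $2^{-k}$.

**Lemma 5.3.** *Let $f\in\Lambda_\infty(L)$ and $L'=\lceil L\rceil+1$. For $0\le j\le K$,*
$$R(v_K)\le R(f)+B_j+24L'\sum_{k=j+1}^K2^{-k}e_k+8L'2^{-K},$$
*where $B_j=2e_j$ if $s=1$, and $B_j=e_j^2+4^{-j}$ if $s=2$.*

**Lemma 5.4.** *For $f\in\Lambda_1(L)$ and $q\ge1$, there is $f'\in\Lambda_1(L)$ using at most $q-1$ lags such that $R(f')\le R(f)+2(1+L)\varepsilon_q$.*

All the lower bounds come from the last lemma.

**Lemma 5.5.** *Fix $C$, $L$, $\gamma$ and one of the three cases. There are $c>0$, integers $b_p\ge2$ and sets $\mathcal X_p\subset[0,1]$ with at most $b_p^5$ points such that the following holds for large $p$. For every $n\le b_p^{p/2}$ and every forecaster $\check X$ based on $X_1^n$, some $\mathcal X_p$-valued series with law in $\mathcal P(C,\gamma)$ satisfies*
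$$\mathbb E\,\ell(\check X,X_{n+1})-\inf_{\Lambda(L)}R\ge c\varrho_p.$$
*Moreover $b_p=2$ in case (B), and $\ln b_p\asymp\ln p$ in cases (A) and (C).*

### 5.2. Proof of Theorem 3.1

We have $N\ge n/2$, $2^{-K}\le1/\log_2n$, $|G|\le2\log_2n+1$, and at most $\sqrt n$ contexts. Lemma 5.1 gives
$$\mathbb E\,\ell(\hat X_{n+1},X_{n+1})\le R(v_K)+c/\ln n.$$
It remains to compare $R(v_K)$ with $R(f)$.

*Case (A).* Take $f'$ from Lemma 5.4 with $q=q_n$. Evaluate it at $(\bar X^K_{-1},\dots,\bar X^K_{-q+1})$ and round the result to $G_K$. This variable is $\mathcal W_K$-measurable and lies within $(1+L)2^{-K}$ of the prediction of $f'$. Therefore
$$R(v_K)\le R(f)+2(1+L)(\varepsilon_{q_n}+2^{-K}).$$

*Case (B).* Put $p=\lceil\log_2n\rceil$. Since $p/(32(k+1)^3)\le p_k+1\le p$ and $q\varepsilon_q$ is nondecreasing, we have $\varepsilon_{p_k+1}\le32(k+1)^3\varepsilon_p$. On $(0,1]$, the function $x\ln(e2^{k+1}/x)$ increases, its ratio to $x$ decreases, and it is at most $(k+2)\psi(x)$. So (5.1) yields
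$$e_k\le4(k+2)^2\,2^{k/2}\,\psi(\varepsilon_p)^{1/2}.$$
The series $\sum_k(k+2)^22^{-k/2}$ converges, and Lemma 5.3 with $j=0$ gives
$$R(v_K)\le R(f)+c(1+L)\big(\psi(\varepsilon_p)^{1/2}+2^{-K}\big).\tag{5.2}$$

*Case (C).* Put $\varepsilon=\varepsilon_{q_n}$ and $\psi=\psi(\varepsilon)\in[\varepsilon,1]$. If $\varepsilon=0$, all the $e_k$ vanish and we take $j=K$ in Lemma 5.3.

Otherwise, let $j$ be the smaller of $K$ and the least integer $i\ge0$ with $8^{-i}\le\psi$. Then $2^j\le2\psi^{-1/3}\le2/\varepsilon$ and $4^{-j}\le\psi^{2/3}+4^{-K}$. By (5.1),
$$e_{j+i}^2\le(i+3)\,2^{j+i}\,\psi\qquad(0\le i\le K-j).$$
Thus $B_j\le7\psi^{2/3}+4^{-K}$. The sum in Lemma 5.3 is empty unless $j<K$. In that case $2^{-j}\le\psi^{1/3}$, and the sum is at most $c\,2^{-j/2}\psi^{1/2}\le c\,\psi^{2/3}$. Hence
$$R(v_K)\le R(f)+c(1+L)\big(\psi(\varepsilon)^{2/3}+2^{-K}\big).\tag{5.3}$$
This completes the proof. $\square$

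### 5.3. Proofs of Theorems 3.2 and 3.3

*Upper bounds.* On $\mathcal P(C,\gamma)$ we have $\varepsilon_q\le Cq^{-\gamma}$. Since $q_n\asymp\ln n/\ln\ln n$, the upper bounds of Theorem 3.2 follow from Theorem 3.1.

For Theorem 3.3, case (A) is Lemma 5.4 with $q=p+1$. In cases (B) and (C), take all windows $p_k$ equal to $p$. The computations above give (5.2) and (5.3) with $\varepsilon_{p+1}$, for every $K$. The variable $v_K$ is a function of the last $p$ values and of independent noise, so $R(v_K)\ge R_p^*$. Now let $K\to\infty$.

*Lower bound in Theorem 3.2.* Apply Lemma 5.5 with the least $p$ such that $b_p^{p/2}\ge n$. Then $p\asymp\ln n$ in case (B), and $p\asymp\ln n/\ln\ln n$ in cases (A) and (C). Substituting in $\varrho_p$ gives the three rates.

*Lower bound in Theorem 3.3.* Apply Lemma 5.5 with $20p$ in place of $p$, and with $n=b_{20p}^{10p}\ge2^{10p}$. As forecaster, use (2.1) with context $(X_{t-1},\dots,X_{t-p})$, $G=\{0,1/n,\dots,1\}$, $\lambda=n^{-1/4}$ and $N=n+1-p$. For series with values in $\mathcal X_{20p}$ there are at most $\sqrt n$ contexts. By Lemma 5.1, the error is at most $R_p^*+c\,n^{-1/4}\ln n$. Some series with law in $\mathcal P(C,\gamma)$ therefore satisfies
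$$R_p^*-\inf_{\Lambda(L)}R\ge c\varrho_{20p}-c'n^{-1/4}\ln n.$$
The last term is exponentially small in $p$, and $\varrho_{20p}\asymp\varrho_p$. $\square$

### 5.4. Proofs of Lemmas 5.1–5.4

*Proof of Lemma 5.1.* By convexity, the loss of (2.1) is at most the average loss of its $N$ terms. Shift time by $n-i$ in the $i$-th term. By stationarity, its expected loss is the expected loss at time $i+1$ of exponential weighting started at time 1 and run separately in each context.

We use the following bound [8, Theorem 2.2]. Over $m$ rounds, for a convex loss with values in $[0,1]$, the exponentially weighted mean of $|G|$ experts loses at most $\ln|G|/\lambda+\lambda m/8$ more than the best expert. Sum this over the contexts, divide by $N$ and take expectations. $\square$

*Proof of Lemma 5.2.* The entropies $h_i=H(S_0\mid S_{-1},\dots,S_{-i})$ decrease to $h=H(S_0\mid S_t,t<0)$. With $\mathbf S=(S_1,\dots,S_q)$, the chain rule gives
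$$q(h_{q-1}-h)\le\sum_{i<q}(h_i-h)=H(\mathbf S)-H(\mathbf S\mid S_t,t\le0)\le H(\mathbf S)-H(\mathbf S\mid\mathfrak G).$$
Let $\phi(x)=x\ln(eA/x)$. For any coupling $(\mathbf S,\mathbf S')$ of two laws on words, Fano's inequality gives
$$H(\mathbf S)-H(\mathbf S')\le\sum_{t\le q}H(S_t\mid S'_t)\le\sum_{t\le q}\phi\big(\mathbb P(S_t\ne S'_t)\big).$$
Apply this to an optimal coupling of the unconditional law with the law given $\mathfrak G$, and take expectations. Since $\phi$ is concave and increasing on $[0,A]$, Jensen's inequality bounds the result by $q\phi(x)$. $\square$

*Proof of Lemma 5.3.* For $u,u'\in G_k$, the function $x\mapsto\ell(u,x)-\ell(u',x)$ is affine between consecutive points of $G_k$. Its conditional expectations given $\mathcal F_k$ or $\mathcal W_k$ are therefore unchanged when $X_0$ is replaced by $\bar X_0^k$. Its oscillation is at most $2|u-u'|$, so these two conditional expectations differ by at most $2|u-u'|T_k$. As $G_k$ is finite, we may substitute $\mathcal F_k$-measurable variables $u,u'$ with values in $G_k$:
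$$R(u)-R(u')\le\mathbb E[\rho_k(u)-\rho_k(u')]+2\|u-u'\|_\infty\,e_k.\tag{5.4}$$

Let $f_k$ be $f(\bar X^k_{-1},\bar X^k_{-2},\dots)$ rounded to $G_k$. It is $\mathcal F_k$-measurable and lies within $L'2^{-k}$ of $f(X_{-1},X_{-2},\dots)$. Thus $|f_k-f_{k-1}|\le3L'2^{-k}$, and the intervals
$$I_k=[f_k-3L'2^{-k},\ f_k+3L'2^{-k}]$$
satisfy $I_k\subset I_{k-1}$. Let $u_k$ be the point of $I_k$ nearest to $v_k$. It is $\mathcal F_k$-measurable and belongs to $G_k$.

Since $u_k\in I_{k-1}$, the point $u_{k-1}$ lies between $v_{k-1}$ and $u_k$. Both $v_{k-1}$ and $u_k$ belong to $G_k$, on which $v_k$ minimizes $\rho_k$. By convexity,
$$\rho_k(u_{k-1})\le\max\{\rho_k(v_{k-1}),\rho_k(u_k)\}\le\rho_k(v_{k-1})+\rho_k(u_k)-\rho_k(v_k).$$
Insert this in (5.4) with $u=u_{k-1}$ and $u'=u_k$. We have $|u_k-u_{k-1}|\le12L'2^{-k}$, and $v_{k-1},v_k$ are $\mathcal W_k$-measurable. It follows that
$$R(v_k)-R(u_k)\le R(v_{k-1})-R(u_{k-1})+24L'2^{-k}e_k.$$
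Sum over $j<k\le K$. At the finest level, $u_K$ is within $4L'2^{-K}$ of the prediction of $f$, so $R(u_K)\le R(f)+8L'2^{-K}$.

It remains to check that $R(v_j)-R(u_j)\le B_j$. For $s=1$, this follows from (5.4) and the definition of $v_j$. For $s=2$, let $m=\mathbb E[X_0\mid\mathcal F_j]$ and $\bar m=\mathbb E[X_0\mid\mathcal W_j]$. Then $|m-\bar m|\le T_j$ and $|v_j-\bar m|\le2^{-j}$, so
$$R(v_j)-R(u_j)\le R(v_j)-R(m)=\mathbb E(v_j-\bar m)^2+\mathbb E(\bar m-m)^2\le4^{-j}+e_j^2.\qquad\square$$

*Proof of Lemma 5.4.* For a fixed past $z\in[0,1]^{\mathbb N}$, the function
$$\Phi_z(x_1,\dots,x_q)=\sum_{t=1}^q\ell\big(f(x_{t-1},\dots,x_1,z),x_t\big)$$
is $2(1+L)$-Lipschitz for the metric $\sum_t|x_t-y_t|$. Take $z=(X_0,X_{-1},\dots)$ and condition on $\mathfrak S_0$:
$$\int\Phi_z\,d\,\mathrm{law}(X_1^q)\le\mathbb E[\Phi_z(X_1^q)\mid\mathfrak S_0]+2(1+L)d_q.$$
The right side has mean $qR(f)+2(1+L)q\varepsilon_q$. The left side equals $\sum_{t\le q}R(f_{t,z})$, where $f_{t,z}\in\Lambda_1(L)$ is $f$ with all arguments after the first $t-1$ frozen at $z$. Some pair $(t,z)$ does at least as well as the average. $\square$

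### 5.5. Proof of Lemma 5.5

We use McShane's theorem: a Lipschitz function from a subset of a metric space to $[-1,1]$ extends to the whole space, with the same constant and the same bounds.

**5.5.1. A common scheme.** We draw a random table $g$. Given $g$, we build a stationary sequence $(Y_t,Z_t)$ in $\{-1,1\}\times\{1,\dots,D\}$. With independent fair signs $\xi_t$ and a constant $a\in(0,1]$, set
$$X_t=a\Big(\frac12+\frac{Y_t}4+\delta\xi_tZ_t\Big),\qquad\delta=\frac1{8D}.$$
The variable $X_t$ takes at most $4D$ values and determines $(Y_t,\xi_t,Z_t)$. Two values with letters $z,z'$ are at distance at least $a\delta|z-z'|$.

Suppose that there are functions $\varphi_g$ with values in $[-1,1]$ such that
$$\mathbb E[Y_1\varphi_g(X_0,X_{-1},\dots)]\ge\eta/2,\qquad\mathbb E\big|\mathbb E[Y_{n+1}\mid X_1^n]\big|\le\zeta,\tag{5.5}$$
where expectations include the draw of $g$. Let $0<\kappa\le1/8$, with also $\kappa\le\eta/8$ if $s=2$, and put $f_g=a(1/2+\kappa\varphi_g)$. We claim that every forecaster satisfies
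$$\mathbb E\,\ell(\check X,X_{n+1})-\mathbb E\,R(f_g)\ge a^2\kappa\eta/8-\zeta.\tag{5.6}$$

We may assume $\check X\in[0,1]$. Write $x=X_{n+1}-a/2$, $u=\check X-a/2$ and $y=Y_{n+1}$. Then $|\mathbb E\,yu|\le\zeta$ and $\mathbb E\,xu=(a/4)\mathbb E\,yu$.

- If $s=1$, then $\mathbb E|x-u|\ge\mathbb E\,y(x-u)\ge a/4-\zeta$. For the prediction $f_g$, the first inequality is an equality, because $yx\ge a/8\ge a\kappa$. Hence $\mathbb E\,R(f_g)\le a/4-a\kappa\eta/2$.
- If $s=2$, then $\mathbb E(x-u)^2\ge\mathbb E\,x^2-\zeta$, while $\mathbb E\,R(f_g)\le\mathbb E\,x^2-a^2\kappa\eta/4+a^2\kappa^2$.

This proves (5.6). Excess risks are at most 1. It is therefore enough to construct families with $4D\le b_p^5$, with $a$ independent of $p$, and with the following properties:

1. (5.5) holds with $\zeta=nb_p^{-p}$, which is at most $2^{-p/2}$;
2. $f_g\in\Lambda(L)$ and $\kappa\eta\ge c\varrho_p$;
3. with probability at least $1-2^{-p}$ over $g$, the law of $X$ belongs to $\mathcal P(C,\gamma)$.

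**5.5.2. Case (A).** Let $b=b_p=\lceil p^\gamma\rceil$. Take independent variables $B_t$ uniform on $\{1,\dots,b\}$ and independent fair signs $Y_t$. The table consists of independent fair signs $g(\omega)$, one for each word $\omega$ of length $p$ or $2p$. Put
$$\omega_t=(B_{t-2p+1},\dots,B_{t-p}),\qquad A_t=Y_{t+1}\,g(\omega_t),\qquad A'_t=g(B_{t-2p+1},\dots,B_t).$$
Let $Z_t=4(B_t-1)+i_t$, where $i_t\in\{1,2,3,4\}$ encodes $(A_t,A'_t)$. Thus $D=4b$. The digit $A_t$ announces $Y_{t+1}$ to anyone who knows $g(\omega_t)$. The check digits $A'_t$ will make $g(\omega_t)$ a Lipschitz function of the observations.

*Dependence.* Replace $(B_t,\xi_t,Y_{t+1})_{t\le0}$ by an independent copy. For fixed $g$, the new series has the same law and is independent of $\mathfrak S_0$. It differs from $X$ by at most $a$ at time 1, by at most $3a\delta$ at times $1<t<2p$, and not at all later. Since $\delta\le p^{-\gamma}/32$,
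$$\theta_k\le a+3a\delta\min(k,2p)\le2ak^{1-\gamma}.$$
Property 3 holds with $a=\min(1,C/2)$.

*Unpredictability.* The word $\omega_n$ occurs among $\omega_1,\dots,\omega_{n-1}$ with probability at most $nb^{-p}$. Condition on a sequence $B$ for which it does not. Then $g(\omega_n)$ and $Y_{n+1}$ enter $X_1^n$ only through their product, so $Y_{n+1}$ is conditionally a fair sign. This gives the second part of (5.5).

*The predictor.* The word $\beta=(B_{-3p+1},\dots,B_0)$ determines $\omega_0$ and the $p$ check digits $A'_t$, $-p<t\le0$. Call $\beta$ *isolated* if every $\beta'$ with $\omega_0(\beta')\ne\omega_0(\beta)$ and $\sum_t|\beta_t-\beta'_t|\le p/400$ changes more than $p/8$ of these check digits.

With probability at least $1-p^2b^{-2p}$, the $p$ subwords of $\beta$ defining the check digits are distinct. Fix such a $\beta$ and a word $\beta'$ as above. Join each of these subwords to the corresponding subword of $\beta'$. The two differ, because each contains the positions of $\omega_0$. The resulting graph has no loop and at least $p$ non-isolated vertices, so it contains a forest with at least $p/2$ edges.

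Along the edges of a forest, the events that $g$ differs at the two ends are independent and have probability $1/2$. By Hoeffding's inequality, the probability that at most $p/8$ check digits change is at most $e^{-p/16}$. The number of possible words $\beta'$ is at most
$$e^{6p/400}\Big(\sum_{i\in\mathbb Z}e^{-6|i|}\Big)^{3p}\le e^{p/32}.$$
So, for large $p$, the word $\beta$ is isolated with probability at least $3/4$.

Consider two possible values of $(X_0,\dots,X_{-3p+1})$ with isolated words and different values of $g(\omega_0)$. Either their words are more than $p/400$ apart, or more than $p/8$ check digits differ. In both cases their $\ell^1$ distance is at least $a\delta p/400$. Hence $g(\omega_0)$ extends from these values to a function that is $800/(a\delta p)$-Lipschitz in each of the $3p$ coordinates. Likewise, $A_0$ extends to a $2/(a\delta)$-Lipschitz function of $X_0$.

Let $\varphi_g$ be the product of the two extensions. It equals $Y_1$ when $\beta$ is isolated, so (5.5) holds with $\eta=1$. Its Lipschitz coefficients sum to at most $2402/(a\delta)$. Property 2 holds with $\kappa=\min(1/8,L\delta/2402)\asymp p^{-\gamma}$.

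**5.5.3. Cases (B) and (C).** Put $\eta=\sqrt{\ln m/(2m)}$ and $b_p=D$, where
$$\text{(B)}\quad m=\lceil p^\gamma\rceil,\ \ D=2;\qquad\qquad\text{(C)}\quad m=\lceil p^{2\gamma/3}(\ln p)^{1/3}\rceil,\ \ D=2\lceil1/\eta\rceil.$$
In both cases $\delta/m\le c\,p^{-\gamma}$, and $m,D\le p$ for large $p$.

The $Z_t$ are independent and uniform on $\{1,\dots,D\}$, and the table $g$ consists of independent fair signs indexed by the words of length $p$. Given $Z$ and $g$, the signs $Y_t$ are independent with means
$$\eta\,g(\omega_t),\qquad\omega_t=(Z_{t-p},\dots,Z_{t-1}).$$

If $\omega_{n+1}\notin\{\omega_1,\dots,\omega_n\}$, then $Y_{n+1}$ is a fair sign given $Z$ and $X_1^n$. The opposite event has probability at most $nD^{-p}$. Next, $g(\omega_1)$ extends to a function $\varphi_g$ of the past that is $2/(a\delta)$-Lipschitz for the supremum norm, and $\mathbb E[Y_1\varphi_g]=\eta$. Thus property 1 holds.

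In case (B), take $\kappa=\min(1/8,L\delta/2)$, so that $\kappa\eta\asymp\eta\asymp\varrho_p$. In case (C), take $\kappa=\min(\eta/8,L\delta/2)$, so that $\kappa\eta\asymp\eta^2\asymp\varrho_p$. This is property 2.

For property 3, let $J=\lceil32/\gamma\rceil$. We show that, with probability at least $1-2^{-p}$,
$$\theta_k\le2a\big(3J+3+\delta\min(k,p)/m\big)\qquad\text{for all }k.\tag{5.7}$$
The right side is at most $c\,a\,k^{1-\gamma}$, so it then suffices to take $a$ small.

*Step 1: a sparse perturbation.* Let $m_0=\lfloor1/\eta\rfloor$ and $r=Jm_0$. For large $p$,
$$m_0\ge p^{\gamma/4},\qquad m_0^{-J}\le p^{-8},\qquad16(J+1)\le r\le m/2,\qquad\eta r\le J.$$
Cut each of $[1,r]$ and $(p-r,p]$ into $J$ *short blocks* of length $m_0$. Cut $(r,p-r]$, from the left, into as many *long blocks* of length $m$ as possible. There may be none, and fewer than $m$ positions are left over.

A *flip* of a letter exchanges $2i-1$ and $2i$. Let $\sigma$ choose one position uniformly in each block, independently, and flip the letters at these positions.

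Fix the past word $z=(Z_{-p+1},\dots,Z_0)$, and put $\mathcal T=\{r+1,\dots,2p-r\}$. We compare four laws of $(Y_t,Z_t)_{t\ge1}$.

- $P_z$ is the conditional law given $\mathfrak S_0$.
- $Q_z$ is the same, except that $Y_t$ is a fair sign for $t\in[1,2p]\setminus\mathcal T$.
- $\bar Q_z$ is obtained from $Q_z$ by applying $\sigma$ to the letters and leaving the $Y_t$ unchanged.
- $P_*$ is the same as $P_z$, except that $Y_1,\dots,Y_{2p}$ are all fair signs. It does not depend on $z$.

Let $F_z(g)$ be the total variation distance between $\bar Q_z$ and $P_*$ on the first $2p$ coordinates. We bound the Wasserstein distances between the corresponding laws of $X_1^k$.

Passing from $P_z$ to $Q_z$ changes each of $2r$ signs with probability $\eta/2$, and costs at most $aJ$. Passing from $Q_z$ to $\bar Q_z$ costs $a\delta$ per flip, hence at most $a\delta(2J+\min(k,p)/m)$.

The words $\omega_t$ with $t>2p$ contain no flipped letter, so $\bar Q_z$ and $P_*$ evolve by the same rule after time $2p$. Couple their first $2p$ coordinates optimally and use the same letters afterwards. The two sequences then agree everywhere with probability $1-F_z(g)$, and they always agree after time $3p$. This costs at most $3apF_z(g)$.

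The stationary law is a mixture of the $P_z$. By convexity and the triangle inequality, (5.7) holds as soon as
$$\max_zF_z(g)\le1/p.\tag{5.8}$$

*Step 2: the mean of $F_z$.* Under both $\bar Q_z$ and $P_*$, the word $x=(Z_1,\dots,Z_{2p})$ is uniform. Under $\bar Q_z$ it is independent of $\sigma$, and given $x$ the signs have density
$$\mathbb E_\sigma\prod_{t\in\mathcal T}\big(1+\eta\,y_t\,g(\omega_t(\sigma x))\big)$$
with respect to fair signs. If $\sigma'$ is an independent copy of $\sigma$, the corresponding chi-square divergence is
$$\chi^2(x)=\mathbb E_{\sigma,\sigma'}\prod_{t\in\mathcal T}\big(1+\eta^2g(\omega_t(\sigma x))\,g(\omega_t(\sigma'x))\big)-1.$$

Call $x$ *spread* if any two of the words $(x_{t-r},\dots,x_{t-1})$, $t\in\mathcal T$, differ in more than $r/4$ places. For a given pair, reveal the letters in time order. The $r$ disagreement indicators are then independent, each with probability $1-1/D\ge1/2$. So $x$ fails to be spread with probability at most $4p^2e^{-r/8}$.

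An interval of length $r$ contains at most $2J+2\le r/8$ flips. If $x$ is spread, it follows that $\omega_t(\sigma x)\ne\omega_{t'}(\sigma'x)$ for all $t\ne t'$ in $\mathcal T$ and all $\sigma,\sigma'$. The factors of the product are then independent under the draw of $g$, and
$$\mathbb E_g\chi^2(x)=\mathbb E_{\sigma,\sigma'}(1+\eta^2)^\Gamma-1,\qquad\Gamma=\#\{t\in\mathcal T:\ \omega_t(\sigma x)=\omega_t(\sigma'x)\}.$$

For $t\le p$, equality at $t$ forces $\sigma$ and $\sigma'$ to agree on all blocks contained in $[1,t-1]$. For $t>p$, it forces them to agree on all blocks contained in $[t-p,p]$. Hence $\Gamma=0$ unless they agree on all the left short blocks or on all the right short blocks. This event has probability at most $2p^{-8}$.

Count the consecutive long blocks on which $\sigma$ and $\sigma'$ agree, once from the left and once from the right, and let $\nu$ be the larger count. Then $\nu$ is independent of the short blocks, $\nu<p$, and $\mathbb P(\nu\ge j)\le2m^{-j}$. Each of the ranges $t\le p$ and $t>p$ contributes at most $(\nu+2)m$ to $\Gamma$. Since $2\eta^2m=\ln m$, we get $(1+\eta^2)^\Gamma\le m^{\nu+2}$. For spread $x$,
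$$\mathbb E_g\chi^2(x)\le2p^{-8}\,m^2\,\mathbb E\,m^\nu\le2p^{-8}\cdot p^2\cdot2p=4p^{-5}.$$
Total variation is at most $\frac12\sqrt{\chi^2}$. Thus, for large $p$ and every $z$,
$$\mathbb E_gF_z\le4p^2e^{-r/8}+p^{-5/2}\le\frac1{2p}.$$

*Step 3: all pasts at once.* Changing the single sign $g(\omega)$ changes $F_z$ by at most $\Delta(\omega)=\sum_{t\in\mathcal T}P_z(\omega_t=\omega)$. For $t\in\mathcal T$, the word $\omega_t$ is uniform on a set of at least $2^r$ words. By the triangle inequality in $\ell^2$,
$$\sum_\omega\Delta(\omega)^2\le4p^22^{-r}.$$
McDiarmid's inequality [12] states that a function of independent variables with bounded differences $\Delta(\omega)$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum\Delta(\omega)^2)$. There are at most $p^p$ pasts $z$, so (5.8) fails with probability at most
$$p^p\exp\big(-2^r/(8p^4)\big).$$
Since $r\ge p^{\gamma/4}$, this is at most $2^{-p}$ for large $p$. Property 3 follows, and Lemma 5.5 is proved. $\square$

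### 5.6. Proofs of the results in Section 4

*Proof of Corollary 4.1.* Activations, pooling and clipping are 1-Lipschitz for the supremum norm, so $f\in\Lambda_\infty(\|f\|)$. If there is no pooling, replace all weights by their absolute values and multiply the matrices. The resulting row vector gives coefficients $a_j$ with sum at most $\|f\|$, so $f\in\Lambda_1(\|f\|)$. Apply Theorem 3.1 with $\varepsilon_q\le C/q$. $\square$

*Proof of Corollary 4.2.* Write $S_t=S_t^K$ and $O_t=(X_t,U_t)$. The densities $\mu(v,\cdot)$ and $\mu(v',\cdot)$ are within $M|v-v'|$ in total variation. Couple the signals first and the observations next. Then Lemma 5.2 applies with $\mathfrak G=\sigma(V_t,O_t,t\le0)$, $q=q_n$ and $x=\min(1,MC/q_n)$. It gives
$$H(S_0\mid\mathcal W_K)-H(S_0\mid\mathcal F_K)\le c(C,M)\,(\ln\ln n)^2/\ln n.\tag{5.9}$$

Each value of $S_t$ defines a cell of $[0,1]^2$ whose width in the first coordinate is at most $2^{1-K}$. Given $V$ and $S$, the $O_t$ are independent. Their densities with respect to the uniform laws on their cells are within $2M^22^{-K}$ of 1.

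Let $\pi$ be the law obtained by drawing $(S_1,\dots,S_k)$ from its true law and then each $O_t$ uniformly in its cell. The Kullback divergence $\mathcal K$ is convex and is bounded by the chi-square divergence. Together with the chain rule, this gives
$$\sum_{t=1}^k\big[H(S_t\mid S_1,\dots,S_{t-1})-H(S_t\mid O_1,\dots,O_{t-1})\big]\le\mathcal K\big(\mathrm{law}(O_1,\dots,O_k),\pi\big)\le4kM^44^{-K}.$$
Divide by $k$ and let $k\to\infty$:
$$H(S_0\mid\mathcal F_K)-H(S_0\mid O_t,t<0)\le4M^44^{-K}.\tag{5.10}$$

The variable $\bar X_0^K$ is a function of $S_0$ and is unbiased for $X_0$. By Pinsker's inequality, (5.9) and (5.10),
$$\mathbb E\big(\mathbb E[X_0\mid\mathcal W_K]-\mathbb E[X_0\mid X_t,t<0]\big)^2\le c(C,M)\,(\ln\ln n)^2/\ln n.$$
Rounding $\mathbb E[X_0\mid\mathcal W_K]$ to $G_K$ adds at most $4^{-K}$ to the risk, and Lemma 5.1 adds at most $c/\ln n$. $\square$
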